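# The matrix Witsenhausen counterexample with a diffuse initial state: the optimal cost within a dimension-free factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover, Park and Sahai showed that linear and lattice strategies come within a constant factor of the optimal cost of the vector Witsenhausen problem when all weights and covariances are multiples of the identity. This paper allows any positive definite control weight, any positive semidefinite error weight and any positive definite noise covariance. These matrices need not commute. Assuming that the covariance of the initial state exceeds that of the noise by a logarithmic factor, we determine the optimal cost up to an absolute constant, independent of the dimension and of the matrices. The answer is an explicit system of eigenvalue inequalities, one for each scale of atypical noise. It is attained by layered quantizers with guard bands, and the lower bound rests on the Brunn–Minkowski inequality. Lattice quantization no longer suffices: in the limit of large initial variance, it loses an unbounded factor already in dimension three.

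## I. Introduction

Witsenhausen's example [1] shows that a two-stage LQG problem can require nonlinear control when the second controller does not know what the first one saw. Discrete versions with arbitrary distributions are NP-hard to solve [2] and to approximate [3].

One line of work on the Gaussian problem examines the scalar case in detail. It includes numerical searches [4], an optimal transport formulation [5], and recent results on when linear laws are optimal [6] and on the cost of the benchmark instance [7].

Another line, begun by Mitter and Sahai [8], treats the first control as a message and looks for strategies with guarantees. Constant-factor optimality was first obtained for asymptotically long vectors [9], [10]. Grover, Park and Sahai [11] then proved it uniformly over all finite lengths, by comparing lattice quantizers with a sphere-packing bound. Similar results followed for an added external channel [12] and for a scalar infinite-horizon problem [13].

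In these results the weights and covariances are scalars. The aim stated in [11], however, is provably good control of larger systems, and in such systems the directions of the state space differ. Some are cheap to actuate, some are costly to misestimate, and the two kinds need not be aligned. Cheap directions can then carry information about costly ones. Different pieces of this information need very different error probabilities, so one packing radius no longer describes a good strategy.

This paper treats arbitrary weight matrices and noise covariance. In Section II we define a number $F$ by finitely many eigenvalue inequalities. In Section III we construct strategies of cost $O(F)$ for every initial covariance. Section IV derives a lower bound that combines all scales of noise. Section V shows that the optimal cost is within an absolute factor of $F$, provided the initial covariance exceeds the noise covariance by an explicit logarithmic factor. In the setting of [11], this threshold has the order of the variance below which linear strategies suffice, and we recover the constant-factor characterization there for all variances. Our constant is large, and we do not evaluate it.

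For an example, take three coordinates with unit noise, control weights $(1,k,k)$, error weights $(1,0,0)$ and initial variance tending to infinity. For small $k$ the optimal cost has order $k^{2/3}(\ln\frac1k)^{1/3}$. Every strategy that quantizes the state to a lattice costs at least a constant times $k^{2/3}(\ln\frac1k)^{2/3}$. Section VI proves this and gives a closed form for equal error weights.

Several ingredients come from elsewhere. The strategies combine dirty-paper coding [14] with binning [15], as in [16]. Gaps of graded width between digits are used in delay-limited source-channel coding [17]. Our random cells come from Matérn thinning [18] and ball carving [19]. The lower bound follows the change-of-measure philosophy of [11], and its passage from one noise scale to the next is a geometric analogue of Bergmans' broadcast converse [20].

## II. Notation and problem statement

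The initial state is $X_0\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$, and $Z$ is independent centered Gaussian noise with positive definite covariance. A strategy is a pair of Borel maps $(\gamma_1,\gamma_2)$, and

$$U=\gamma_1(X_0),\quad X_1=X_0+U,\quad Y=X_1+Z,\quad X_2=X_1-\gamma_2(Y).$$

Write $|x|_K^2=x^TKx$. Given $K\succ0$ and $Q\succeq0$ with $Q\ne0$, the optimal cost is

$$\bar J_{\min}=\inf_\gamma\ \mathbb E|U|_K^2+\mathbb E|X_2|_Q^2 .$$

The cost is not divided by $m$. After a linear change of coordinates, we assume throughout that

$$Z\sim\mathcal N(0,I),\qquad Q=\operatorname{diag}(q_1,\dots,q_m),\quad q_1\ge\dots\ge q_m.$$

The matrix $K$ remains arbitrary. Its eigenvalues are $k_1\le\dots\le k_m$, with orthonormal eigenvectors $v_1,\dots,v_m$. The multiplicity of $q_1$ is $m_1$.

The optimal cost is homogeneous of degree one in $(K,Q)$. It is nondecreasing in $\Sigma$, as one sees by conditioning on an independent summand of $X_0$. Multiplying $\Sigma$ by $t\le1$ multiplies the optimal cost by at least $t$, because after rescaling this amounts to increasing the noise.

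The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We write $\mathcal B_V(r)$ for the centered ball of radius $r$ in a subspace $V$, and $P|_V$ for the restriction of a quadratic form to $V$. Zero-dimensional volumes equal $1$.

For each *level* $j=0,1,2,\dots$ put

$$T_j=4^j,\quad r_j=2^j,\quad d_j=\#\{i:q_i>e^{2T_j}\},\quad \Delta_j=d_j-d_{j+1},\quad \Lambda_j=\sum_{l\ge j}\Delta_l\ln\frac{T_l}{\Delta_l}.$$

Terms with $\Delta_l=0$ are zero. The first $d_j$ coordinates are *heavy* at level $j$. Let $j_*$ be the last level with $d_j\ge1$, or $-1$ if there is none. For a positive diagonal matrix $W$, let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $K^{-1}W$, and put

$$\mathcal C_a(\theta,W)=\sum_{i\le\min(a,m)}\ln(1+\theta\alpha_i).$$

**Definition 1 (Plan).** The pair $(K,Q)$ has an *$\omega$-plan* if $\operatorname{tr}Q\le1$, or if there exist

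- a base level $j_0\ge0$, with $n=T_{j_0}$;
- for $j_0<j\le j_*$, radii $R_j>0$ and a nonincreasing sequence of powers of four $a_j$ with $d_j\le a_j\le n$;
- a price $\theta_a>0$ for each value $a$ of this sequence,

such that

$$\sum_i\min(q_i,1/n)\le1,\qquad \sum_a a\theta_a\le1,\tag{P1}$$

$$\sum_{j:\,a_j=a}r_j/R_j\le1\quad\text{for each }a,\tag{P2}$$

$$\mathcal C_{a_j}(\theta_{a_j},W_j)\ge\sum_{i\le d_j}\ln(q_ie^{-T_j})+\Lambda_j+\omega a_j\quad(j_0<j\le j_*),\tag{P3}$$

$$\mathcal C_n(1/n,W_{\rm b})\ge\ln\det W_{\rm b}+\Lambda_{j_0+1}+\omega n.\tag{P4}$$

Here $W_j$ has diagonal entries $q_ie^{-T_j}$ for $i\le d_j$ and $a_j/R_j^2$ for $i>d_j$. The matrix $W_{\rm b}$ has diagonal entries $\max(1,nq_i)$.

A plan is a certificate that the cost is $O(1)$. Level $j$ deals with noise of length about $r_j$, using cells of radius $R_j$ in about $a_j$ dimensions. Conditions (P3) and (P4) compare the information that the control can carry with the information that the second controller needs. Condition (P2) limits the volume lost to guard bands.

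**Definition 2.** Let $\omega_0$ be the constant of Theorem 1 below. Then $F=F(K,Q)$ is the least $\lambda\in2^{\mathbb Z}$ for which $(K/\lambda,Q/\lambda)$ has an $\omega_0$-plan.

Inequality (2) below shows that every such $\lambda$ is at least $\min(k_1,\operatorname{tr}Q)$, so $F$ is well defined.

## III. Layered quantization strategies

**Theorem 1.** *There are absolute constants $\omega_0\ge1$ and $C$ such that, if $(K,Q)$ has an $\omega_0$-plan, then $\bar J_{\min}\le C$ for every $\Sigma$.*

*Proof.* If $\operatorname{tr}Q\le1$, take $U=0$ and $\gamma_2(Y)=Y$. Otherwise fix a plan.

In this proof we treat the base as level $j_0$, with $a_{j_0}=n$, price $1/n$, $R_{j_0}=r_{j_0}$ and $W_{j_0}=W_{\rm b}$. Its heavy coordinates are those with $q_i>1/n$. There are at most $n$ of them by (P1).

For each level of the plan, let $H_j$ be the span of the heavy coordinates and $F_j=H_j^\perp$. Let $S_j$ be spanned by the coordinate axes and the vectors $v_i$ with index at most $a_j$. Put $C_j=S_j\cap F_j$ and $s_j=R_j^2/a_j$. Then $\dim S_j\le2a_j$ and $s_j\ge T_j/a_j\ge1$.

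*Step 1: two consequences of the plan.* For each pair $(a,\theta_a)$, and for $(n,1/n)$, form the matrix $2\theta K^{-1/2}\Pi K^{-1/2}$. Here $\theta$ is the price and $\Pi$ projects orthogonally onto $K^{-1/2}S_j$ for the corresponding levels. Let $P$ be the sum of these matrices and $K^{-1}/m$. Then $\operatorname{tr}KP\le9$, and $P|_{S_j}\succeq2\theta K^{-1}|_{S_j}$ at each level.

Split $W_j$ into its blocks on $S_j$ and $S_j^\perp$. If $a_j<m$, the second block raises each eigenvalue of $K^{-1}W_j$ by at most $1/(s_jk_{a_j})$. The first block alone gives $a_j$ eigenvalues at least this large. So deleting the second block at most halves the eigenvalues occurring in $\mathcal C_{a_j}$. Define

$$g_j(\tau)=s_j^{-\dim C_j}\det\!\big(P|_{S_j}+(\tau (Q|_{H_j})^{-1}\oplus s_jI_{C_j})\big).$$

Conditions (P3) and (P4) give

$$g_j(e^{T_j})\ge e^{\Lambda_j+\omega_0a_j}\quad(j>j_0),\qquad g_{j_0}(1/n)\ge e^{\Lambda_{j_0+1}+\omega_0n}.\tag{1}$$

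We also have

$$k_1T_j\le1\quad\text{at every level of the plan.}\tag{2}$$

Otherwise the price at that level satisfies $\theta/k_1\le T_j/a_j$. Bound $\alpha_i$ by $(W_j)_{ii}/k_1$. A heavy term of $\mathcal C_{a_j}$ is then at most $\ln(2(W_j)_{ii}T_j/a_j)$, and any other term is at most $\ln2$. This contradicts (P3), since $\Lambda_j\ge d_j\ln(T_j/a_j)$, or (P4), since $T_{j_0}=n$.

*Step 2: discarding redundant levels.* Divide the levels above the base into maximal runs on which $(a_j,d_j)$ is constant. The polynomial $g_j$ has nonnegative coefficients. Hence at each level at least one of the following holds:

$$g_j(0)\ge\tfrac12g_j(e^{T_j}),\qquad g_j(e^{3T_j/2})\ge\tfrac12e^{T_j/2}g_j(e^{T_j}).\tag{3}$$

Descend each run from its top. While the first inequality fails, keep the level and set $\tau_j=e^{3T_j/2}$. When it first holds, keep that level, set $\tau_j=0$, and discard the rest of the run. Keep the base, with $\tau_{j_0}=1/n$.

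*Step 3: a random codebook.* Start with the single piece $\mathbb R^m$ and process the kept levels from the top down. Each piece of level $j$ will lie in a translate of $F_j$.

Let $j^+$ be the previous kept level, with $F_{j^+}=\mathbb R^m$ at the start. Put $E_j=F_{j^+}\cap H_j$, so that $\dim E_j=\Delta_j$ above the base, and put

$$D_j=\mathcal B_{E_j}(100r_j)\times\mathcal B_{C_j}(R_j+100r_j).$$

Independently for each current piece, draw a unit-rate Poisson process of centers $z\in E_j\oplus C_j$ with arrival times in $[0,\infty)$. The child belonging to $z$ consists of the points $y$ of the piece such that

$$y_{E_j}=z_{E_j},\qquad|y_{C_j}-z_{C_j}|\le R_j,\qquad z\text{ is the earliest center in }y_{E_j\oplus C_j}+D_j.$$

Points of different children are more than $100r_j$ apart, since otherwise each of the two centers would precede the other.

Except at the first step, translate each child by an independent offset $o\in H_{j^+}$. Its law is $\mathcal N(0,\tau_{j^+}(Q|_{H_{j^+}})^{-1})$, conditioned on $|o|_Q^2\le2d_{j^+}\tau_{j^+}$. This event has probability at least $1/2$.

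Let $\mathcal A_0$ be the union of the base pieces. It is invariant under translations by $S^\perp$, where $S=S_{j_0}$.

**Lemma 1.** *Let $\omega_0$ be a sufficiently large absolute constant.*

*(a) Let $x,x'\in\mathcal A_0$ and $|x-x'|<50r_j$. If $j=j_0$, then $x-x'\in F_{j_0}$. If $j>j_0$, then $|x-x'|_Q\le Ce^{2T_j}$.*

*(b) For each $x_0$, with probability at least $3/4$ there are $u\in\mathbb R^m$ and $w\in H_{j_0}$ such that $x_0+u+w\in\mathcal A_0$, $|u|_K^2\le72$ and $|w|_Q^2\le8$.*

*Proof.* See Appendix I.

*Step 4: the controllers.* In Lemma 1(b) we have $|w|^2\le8n$, so $|u+w|\le12/\sqrt{k_1}$ by (2). For each $l\in\mathbb Z$, intersect an independent copy of $\mathcal A_0$ with the slab

$$\big|\sqrt{k_1}\langle x,v_1\rangle-100l\big|\le12.$$

Let $\mathcal A$ be the closure of the union. By (2), the gaps between slabs exceed $50r_j$ at every level of the plan. At higher levels Lemma 1(a) holds for any two points, since all $q_i\le e^{2T_j}$. Thus $\mathcal A$ satisfies Lemma 1(a). It is still invariant under $S^\perp$.

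The first controller chooses $U$ of least cost such that $x=X_0+U+w\in\mathcal A$ for some $w\in H_{j_0}$ with $|w|_Q^2\le8$. Moving along $v_1$ to the middle of the $l$th nearest slab has $K$-norm at most $100l$. The slabs give independent trials of Lemma 1(b). Therefore $\mathbb E|U|_K^2\le C$ on average over $\mathcal A$, and we fix a realization for which this holds.

The second controller finds a point of $\mathcal A$ nearest to $Y$. It outputs that point's coordinates on $H_{j_0}$ and those of $Y$ on $F_{j_0}$. The error on $F_{j_0}$ costs at most $1$ by (P1).

Translate the decoded point along $S^\perp$ to a point $x'$ with $x-x'\in S$. Then $|x-x'|\le2|Z_S-w|$. If $|Z_S|<12\sqrt n$, Lemma 1(a) shows that the error on $H_{j_0}$ is just $-w$. Otherwise $|x-x'|\le2.5|Z_S|$. Lemma 1(a), at the least admissible level, then bounds the squared $Q$-norm of that error by $Ce^{|Z_S|^2/8}$. Since $\dim S\le2n$,

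$$\mathbb E\big[e^{|Z_S|^2/8};\ |Z_S|^2\ge144n\big]\le e^{-18n}2^n\le1 .$$

This proves the theorem. ∎

## IV. Lower bounds on the cost

For a given strategy let $\mathcal L(x)=\mathbb E|x-\gamma_2(x+Z)|_Q^2$. Integrate the inequality $|x-x'|_Q\le|x-\gamma_2(y)|_Q+|x'-\gamma_2(y)|_Q$ against the geometric mean of the densities of $x+Z$ and $x'+Z$. Cauchy–Schwarz gives the familiar two-point bound

$$|x-x'|_Q\le\big(\sqrt{\mathcal L(x)}+\sqrt{\mathcal L(x')}\big)e^{|x-x'|^2/8}.\tag{4}$$

Thus states that are estimated well form clusters that are thin in the heavy coordinates. The next theorem exploits this at all levels together. Let $\mu_i$ be the eigenvalues of the second moment matrix of $Q^{1/2}X_2$, and put $\delta_2(\theta)=\sum_i\ln^+(\mu_i/\theta)$.

**Theorem 2.** *Let $\Sigma=\sigma^2I$ with $2\sigma^2\ge1+(\ln^+q_1)/m_1$, and consider a strategy of cost at most $1/20$. Let $P\succeq\mathbb EUU^T$ be positive definite, with eigenvalues $p_1\ge\dots\ge p_m$. Let $S$ be spanned by the first $d$ coordinate axes and the first $\min(b,m)$ eigenvectors of $P$, where $b\ge1$. Let $\Pi$ be the orthogonal projection onto $S$. Suppose $L\ge1024$, $h\ge b+d$, and a level $j'$ satisfies*

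$$d\ge d_{j'},\qquad T_{j'}\ge Lh,\qquad\sum_{i>b}p_i\le T_{j'}/L .$$

*(a) There are radii $R_j$, $j'\le j\le j_*$, with $\sum_j r_j/R_j\le1/8$ and*

$$\ln\det(I+P\Pi W_j'\Pi)-\sum_{i\le d_j}\ln(q_ie^{-T_j/2})-\Lambda_j\ge-C_1h.\tag{5}$$

*Here $W_j'$ has diagonal entries $q_ie^{-T_j/2}$ for $i\le d_j$ and $h/R_j^2$ otherwise. The constant $C_1$ is absolute.*

*(b) Suppose also that $T_{j'}\le4Lh$ and $q_1,\dots,q_d>0$. For $\theta>0$, let $W'$ have diagonal entries $q_i/\theta$ for $i\le d$ and $1$ otherwise. Then, with $C_L$ depending only on $L$,*

$$\ln\det(I+P\Pi W'\Pi)\ge\ln\det W'+\Lambda_{j'}-\delta_2(\theta)-C_Lh.$$

*Proof. Step 1: a slice of dimension at most $h$.* Write $P_S=P|_S$. Call $X_0$ good if

$$\mathcal L(X_1)\le1,\quad|U_{S^\perp}|^2\le20T_{j'}/L,\quad U_S^TP_S^{-1}U_S\le20h,\quad|(X_0)_S|^2\le20\sigma^2h.$$

For part (b) we add one condition. Let $Q_d$ be the leading $d\times d$ block of $Q$, and $M$ the second moment matrix of the first $d$ coordinates of $X_2$. Obtain $M'$ from $M$ by raising to $\theta$ those eigenvalues of $Q_d^{1/2}MQ_d^{1/2}$ that are smaller. Then $M'\succeq M$ and $M'\succeq\theta Q_d^{-1}$. By interlacing,

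$$\det M'\le e^{\delta_2(\theta)}\det(\theta Q_d^{-1}).$$

We require that, given $X_0$, these coordinates lie in $\mathcal E=\{w:w^TM'^{-1}w\le100h\}$ with probability at least $0.9$.

By Markov's inequality, $X_0$ is good with probability at least $1/2$. Fix a value $x^\perp$ of $(X_0)_{S^\perp}$ for which the conditional probability is at least $1/2$. By Lusin's theorem, this slice contains a compact set of good states, of conditional probability at least $1/4$, on which $\gamma_1$ is continuous.

Let $A\subset S$ be the image of this set under $X_0\mapsto(X_1)_S$. Let $\nu$ be the image of the restricted conditional law, multiplied by $V=\det(P_S+\sigma^2I)^{1/2}$. Thus $\nu(A)\ge V/4$.

Suppose $B\subset A$ lies in a translate of $\{w:w^TG^{-1}w\le Ch\}$, where $G\succ0$. Its preimage lies in a translate of a similar ellipsoid for $P_S+G$. Bounding the indicator of that ellipsoid by a Gaussian function gives

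$$\nu(B)\le Ve^{Ch}\left[\frac{\det(P_S+G)}{\det(P_S+G+\sigma^2I)}\right]^{1/2}\le e^{Ch}\det(P_S+G)^{1/2}.\tag{6}$$

*Step 2: a density for each level.* Call a nonempty compact set $B\subset A$ *$j$-flat* if

$$\sum_{i\le d_j}q_i(x_i-x_i')^2\le e^{T_j/2}\quad\text{for all }x,x'\in B.$$

Let $\pi_j$ project $S$ onto its subspace $V_j$ on which the first $d_j$ coordinates vanish. Define

$$\mathrm v_j(B)=\operatorname{vol}\big(\pi_jB+\mathcal B_{V_j}(r_j/8)\big),\qquad\beta_j=\sup_{B\ j\text{-flat}}\frac{\nu(B)}{\mathrm v_j(B)}.$$

Let $w_j$ be the volume of a ball of radius $r_j/32$ in dimension $\Delta_j$. Then $\prod_{l\ge j}w_l\ge e^{\Lambda_j/2-Ch}$. Put

$$y_j=\Big(\beta_j^{-1}\prod_{l\ge j}w_l\Big)^{1/h}.$$

For $j>j_*$ the set $A$ itself is flat. It lies in $\{w:w^T(P_S+\sigma^2I)^{-1}w\le80h\}$, so

$$y_j\le C\big(1+T_j/(\sigma^2h)\big)^{1/2}\qquad(j>j_*).\tag{7}$$

If $j'\le j_*$, then $h\ge m_1$ and $T_{j_*}\le\ln q_1\le2\sigma^2h$. Hence $y_{j_*+1}\le C$.

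Let $\Gamma_j(R)$ be the left side of (5) with $R_j=R$. It is continuous and nonincreasing in $R$. Put $\ell_j=\sqrt{T_j/h}$, so that $\sum_{j\ge j'}1/\ell_j\le1/16$.

**Lemma 2.** *If $j'\le j\le j_*$, $r_j\le R\le\ell_jr_j$ and $\xi=r_j/(16R)$, then*

$$y_{j+1}\ge\frac{y_j+c\,\xi\,e^{-\Gamma_j(R)/(2h)}}{1+6\xi}.$$

*Proof.* See Appendix II.

*Step 3: proof of (a).* If $\Gamma_j(\ell_jr_j)\ge-C_1h$, take $R_j=\ell_jr_j$. Otherwise call $j$ tight, and let $R_j$ be the least $R\in[r_j,\ell_jr_j]$ with $\Gamma_j(R)\le-C_1h$. Put $\xi_j=r_j/(16R_j)$.

The product of $1+6\xi_j$ over the levels that are not tight is less than $2$. At a tight level, Lemma 2 bounds $y_{j+1}$ below by a weighted average of $y_j$ and $ce^{C_1/2}/6$. Iterating gives

$$C\ge y_{j_*+1}\ge\frac{c\,e^{C_1/2}}{12}\Big(1-\prod_{j\text{ tight}}(1+6\xi_j)^{-1}\Big).$$

For a large absolute $C_1$, this forces $\sum_{j\text{ tight}}r_j/R_j\le1/16$. In particular $R_j>r_j$ at each tight level, so $\Gamma_j(R_j)=-C_1h$ by continuity. This proves (a).

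*Step 4: proof of (b).* Lemma 2 with $R=\ell_jr_j$, together with (7), gives $y_{j'}\le C_L$. After enlarging $C_L$,

$$\beta_{j'}\ge e^{\Lambda_{j'}/2-C_Lh}.\tag{8}$$

Let $x\in A$ come from a good initial state. With probability at least $0.8$, both $|Z_S|^2\le10h$ and the first $d$ coordinates of the estimation error lie in $\mathcal E$. Now replace the $S^\perp$-component of $X_1$ by $x^\perp$. This shifts the observation by a vector of squared length at most $80h$. By Cauchy–Schwarz applied to the likelihood ratio, the event retains probability at least $0.64e^{-80h}$.

Integrate over $x$ in a $j'$-flat set $B$. The $S^\perp$-component of the observation no longer depends on $x$, and the density of $Z_S$ is at most $1$. For each value of the observation, the points $x$ for which the event occurs satisfy (6) with $G=M'\oplus I$. Therefore

$$\nu(B)\le e^{Ch}\operatorname{vol}\big(B+\mathcal B_S(\sqrt{10h})\big)\det\big(P_S+(M'\oplus I)\big)^{1/2}.$$

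The heavy coordinates of $B$ have Euclidean diameter at most $1$, and $\sqrt{10h}\le r_{j'}/8$. So the volume here is at most $e^{Ch}\mathrm v_{j'}(B)$. Also $\det(P_S+G)/\det G$ is nonincreasing in $G$. It follows that

$$\beta_{j'}^2\le e^{Ch+\delta_2(\theta)}\det\big(P_S+(\theta Q_d^{-1}\oplus I)\big).$$

Comparison with (8) proves (b). ∎

## V. Layered strategies attain within a constant factor of the optimal cost for diffuse initial states

**Theorem 3 (Constant-factor optimality).** *There is an absolute constant $\mu$ with the following property. For any $m$, $K$ and $Q$ as in Section II, put*

$$F=F(K,Q),\qquad\sigma_*^2=1+\frac{\ln^+(q_1/F)}{m_1}.$$

*Then $\bar J_{\min}\le\mu F$ for every $\Sigma$. If $\Sigma\succeq\sigma_*^2I$, then also $\bar J_{\min}\ge F/\mu$.*

By the scaling property in Section II, any $\Sigma\succeq\sigma^2I$ therefore satisfies

$$\bar J_{\min}\ge\min(1,\sigma^2/\sigma_*^2)\,F/\mu.\tag{9}$$

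We need three properties of $\mathcal C_a$. For $P\succ0$, let $\delta_1(\theta)=\sum_i\ln^+(\lambda_i/\theta)$, where the $\lambda_i$ are the eigenvalues of $KP$. Note that $\int_0^\infty\delta_1(\theta)\,d\theta=\operatorname{tr}KP$.

**Lemma 3.** *Let $\rho\ge1$.*

*(a) If $0\preceq B\preceq W$ and $\operatorname{rank}B\le a$, then $\ln\det(I+PB)\le\mathcal C_a(\theta,W)+\delta_1(\theta)$.*

*(b) If $W'_{ii}\ge\rho W_{ii}$ for $i\le d$ and $W'_{ii}=W_{ii}$ for $i>d$, then*

$$\mathcal C_a(\rho\theta,W)-\sum_{i\le d}\ln W_{ii}\ge\mathcal C_a(\theta,W')-\sum_{i\le d}\ln W'_{ii}+d\ln\rho .$$

*(c) If $W\succeq I/s$ and $1\le l\le\min(a,m)$, then $\mathcal C_a(\rho(\theta+sk_l),W)\ge\mathcal C_a(\theta,W)+l\ln\rho$.*

*Proof.* For (a), enlarge $P$ to $P'$ by raising the eigenvalues of $K^{1/2}PK^{1/2}$ to at least $\theta$. Then

$$\det(I+PB)\le\det P'\,\det(K/\theta+B)=e^{\delta_1(\theta)}\det(I+\theta K^{-1}B),$$

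and the logarithm of the last determinant is at most $\mathcal C_a(\theta,W)$.

For (b), note that $\mathcal C_a(\theta,W)$ is the maximum of $\ln\det(I+\theta O^TK^{-1/2}WK^{-1/2}O)$ over matrices $O$ with $\min(a,m)$ orthonormal columns. Each determinant is affine in each entry of $W$, with nonnegative coefficients. So dividing one entry by $t\ge1$ lowers $\mathcal C_a$ by at most $\ln t$. Lower the first $d$ entries of $W'$ to $\rho W_{ii}$. The resulting matrix is at most $\rho W$.

Part (c) follows from $\alpha_i\ge1/(sk_i)$. ∎

*Proof of Theorem 3.* The upper bound follows from Theorem 1 and homogeneity.

For the lower bound, we show that there is an absolute $\varepsilon\in(0,1/20]$ with the following property. Under the assumption of Theorem 2 on $\Sigma$, a strategy of cost at most $\varepsilon$ implies an $\omega_0$-plan. The pair $(2K/F,2Q/F)$ has no plan and satisfies that assumption with $\sigma=\sigma_*$. Hence $\bar J_{\min}\ge\varepsilon F/2$ for $\Sigma=\sigma_*^2I$, and so for all larger $\Sigma$.

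Take such a strategy and put $P=\mathbb EUU^T+\varepsilon K^{-1}/m$. Then

$$\sum_ik_ip_i\le\operatorname{tr}KP\le2\varepsilon.\tag{10}$$

Set $\rho_1=e^{16(\omega_0+C_1+1)}$ and $L=\max(1024,2\ln\rho_1)$. We fix $\varepsilon$ last.

Let $b_j\ge1$ be the least power of four with

$$b_j\ge d_j,\qquad\sum_{i>b_j}p_i\le T_j/L,$$

and put $a_j=4b_j$. This sequence is nonincreasing. Let $j_1\ge1$ be the least level with $T_{j_1}\ge La_{j_1}$, and put $n_1=T_{j_1}$.

*The levels $j_1\le j\le j_*$.* Group these levels by the value $a$ of $a_j$. Apply Theorem 2(a) at the lowest level $j'$ of each group, with $d=d_{j'}$, $b=a/4$ and $h=a$.

Define $\vartheta_a$ by $\delta_1(\vartheta_a)=a$. Since the values $a$ are distinct powers of four,

$$\sum_aa\vartheta_a\le\tfrac43\int_0^\infty\delta_1(\theta)\,d\theta\le3\varepsilon.$$

Lemma 3(a) gives, throughout the group,

$$\mathcal C_a(\vartheta_a,W_j')-\sum_{i\le d_j}\ln(W_j')_{ii}\ge\Lambda_j-(C_1+1)a.$$

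We must turn the deficit $(C_1+1)a$ into the surplus $\omega_0a$. Let $t=t(a)$ be the highest level of the group.

*Case 1: $d_t>a/16$.* Take $\theta_a=\rho_1\vartheta_a$. Since $e^{T_j/2}\ge\rho_1$, Lemma 3(b) gives (P3).

*Case 2: $d_t\le a/16$.* Then $a\ge16$, and minimality of $b_t$ gives $\sum_{i>a/16}p_i>T_t/L$. Replace $R_j$ by $\min(R_j,16r_t)$. This can only increase $\mathcal C_a$, and it adds at most $1/8$ to the sum in (P2). Now $W_j\succeq aI/(256T_t)$. Lemma 3(b) with $\rho=1$, followed by Lemma 3(c) with $l=a/16$, gives (P3) for

$$\theta_a=\rho_1\big(\vartheta_a+256T_tk_{a/16}/a\big).$$

To add up the prices in Case 2, observe that $x<k_{a/16}$ implies $T_{t(a)}\le L\sum_{i:k_i>x}p_i$. The numbers $T_{t(a)}$ are distinct powers of four. Summing over $a$ and integrating over $x>0$ gives

$$\sum_{a\text{ in Case 2}}T_{t(a)}k_{a/16}\le\tfrac43L\sum_ik_ip_i\le3L\varepsilon.$$

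For small $\varepsilon$, therefore, $\sum_aa\theta_a\le1/4$. Each sum in (P2) is also at most $1/4$.

*The base.* Let $\rho_2\ge1$ be a constant chosen below, and put $\delta(\theta)=\delta_2(\theta)+\ln^+(\varepsilon/\theta)$. Its integral is at most $2\varepsilon$. Consider the condition

$$\delta(\theta)\le n_1+\#\{i:q_i>\rho_2\theta\}.$$

The infimum $\theta^*$ of its solutions is positive and finite. Choose a solution $\theta\le2\theta^*$, and put $d=\#\{i:q_i>\rho_2\theta\}$. Integrating the reverse inequality over $(0,\theta^*)$ gives

$$\rho_2\theta(n_1+d)+\sum_{i>d}q_i\le4\rho_2\varepsilon.\tag{11}$$

If $d=0$, then $\operatorname{tr}Q\le1$ for small $\varepsilon$, and we are done. Otherwise let $n=T_{j_0}$ be the least power of four that is at least $2(n_1+d)$. Retain the parameters constructed above for $j>j_0$. They satisfy $a_j\le n_1\le n$. For small $\varepsilon$, (11) gives $\rho_2\theta\le1/n$ and the first half of (P1). It also gives $d\ge d_0$.

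Apply Theorem 2(b) with $b=b_{j_1}$ and $h=n_1+d$, at the least level $j'$ with $T_{j'}\ge Lh$. For $l\ge j_1$, the term $\Delta_l\ln(T_l/\Delta_l)$ lies between $0$ and $T_l$. Hence $\Lambda_{j'}\ge\Lambda_{j_0+1}-4Lh$. Put $\vartheta=2\varepsilon/n$, so that $\delta_1(\vartheta)\le n$. Lemma 3(a) yields

$$\mathcal C_n(\vartheta,W')-\ln\det W'\ge\Lambda_{j_0+1}-C_2n,$$

where $C_2$ depends only on $L$. Choose $\rho_2=e^{1024L(\omega_0+C_2)}$. The first $d$ entries of $W'$ are at least $\rho_2$ times those of $W_{\rm b}$, and the other entries agree.

*Case A: $d\ge n_1/(64L)$.* Then $d\ge n/(1024L)$. Lemma 3(b) gives (P4) once $\rho_2\vartheta\le1/n$.

*Case B: $1\le d<n_1/(64L)$.* Here $n\le16n_1$. Put $b'=b_{j_1-1}$. Minimality of $j_1$ gives $b'>n_1/(16L)>4d$. Minimality of $b'$ then gives $\sum_{i>b'/4}p_i>n_1/(4L)$. By (10),

$$k_{b'/4}\le128L\varepsilon/n.$$

Apply Lemma 3(b) with $\rho=1$. Then apply Lemma 3(c) with $s=1$ and $l=\min(b'/4,n)\ge n/(1024L)$. This gives (P4) once $\rho_2(\vartheta+k_l)\le1/n$.

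All the restrictions on $\varepsilon$ are absolute, so the proof is complete. ∎

*Remark (evaluating $F$).* The plan just constructed has room to spare. Raise each price to at least $1/(8a^2)$ and round it up to a power of two. Lower each radius to at most $8\cdot4^j$ and round it down to a power of two. The result is still a plan, so restricting to such plans changes $F$ by at most an absolute factor.

For a given dimension $a$, interval of levels and price, take the largest radii on this grid that satisfy (P3), and check (P2). Dynamic programming over the intervals then minimizes $\sum_a a\theta_a$. By (2), the whole search needs a number of $m\times m$ eigenvalue computations polynomial in $1+\ln^+(\operatorname{tr}Q/k_1)$.

## VI. Discussion of examples and conclusions

Equal error weights lead to a closed form.

**Corollary 1.** *Let $Q=I$, let $K\succ0$ be arbitrary, and put $G=\prod_i\big(k_i/(1+k_i)\big)^{1/m}$. Then*

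$$F\asymp G\Big(m+\ln\frac1G\Big).$$

*This is the order of $\bar J_{\min}$ whenever $\Sigma\succeq(1+\frac1m\ln\frac1G)I$.*

*Proof.* Every scale $\lambda\ge m$ has a plan. For $\lambda<m$, (P1) requires $n\ge m$, and (P4) reads

$$m\ln(1/G)\ge m\ln(n/\lambda)+\Lambda_{j_0+1}+\omega_0n.$$

Here $\Lambda_{j_0+1}=m\ln(T_{j_*}/m)$ if $j_*>j_0$, and it is zero otherwise. Thus $\lambda\ge cG(m+\ln^+(1/\lambda))$, which implies the lower bound on $F$.

Conversely, let $n$ and all the $a_j$ be the least power of four that is at least $m$. Take $\theta_n=1/n$ and large radii. Condition (P4) holds for $\lambda\ge CG(m+\ln\frac1G)$, and it implies (P3) by Lemma 3(b). The last assertion follows from Theorem 3 and (9). ∎

For $K=k^2I$ and $\Sigma=\sigma^2I$, inequality (9) now gives $\bar J_{\min}\ge c\min(F,\sigma^2Gm)$. The better of zero-forcing and zero input costs at most $2\sigma^2Gm$. So the constant-factor characterization of [11] follows for all $m$, $k$ and $\sigma$, with a larger constant.

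Unequal error weights can defeat lattices. By a *lattice strategy* we mean one in which $X_1$ is the point of a fixed full-rank lattice nearest to $X_0$ in a fixed norm, with ties broken periodically. The second controller is unrestricted.

**Corollary 2.** *Let $K=\operatorname{diag}(1,k,k)$, $Q=\operatorname{diag}(1,0,0)$ and $\Sigma=\sigma^2I$. Let $k$ be sufficiently small, and put $T=\ln(1/k)$. For $\sigma^2\ge T$,*

$$\bar J_{\min}\asymp k^{2/3}T^{1/3}.$$

*For every lattice strategy, the lower limit of the cost as $\sigma\to\infty$ is at least $c\,k^{2/3}T^{2/3}$.*

*Proof.* At a scale $\lambda<1$, (P4) implies $2(1+\lambda/k)^2\ge c(1+\ln\frac1\lambda)/\lambda$. Hence $\lambda^3\ge ck^2T$. Conversely, if $\lambda^3\ge Ck^2T$, then $n=a_j=4$, $\theta_4=1/4$ and $R_j=2e^{T_j/4}$ form a plan. Theorem 3 gives the first assertion.

Now let a strategy with lattice $\Gamma$ have lower limiting cost less than $J$. We may assume $k^{2/3}\le J\le k^{2/3}T$. For fixed $z\in\Gamma$, the laws of $X_1$ and $X_1+z$ approach each other in total variation. Markov's inequality and (4) give

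$$|z_1|\le4\sqrt J\,e^{|z|^2/8}.\tag{12}$$

Also, the $\Gamma$-translates of $\mathcal U=\{u:|u|_K^2\le2J\}$ cover at least half of space.

Put $r=\sqrt T/10$, and let $V$ be spanned by the lattice vectors of length at most $r$. Suppose $\dim V\ge2$. The covering radius of $\Gamma\cap V$ in $V$ is at most $r\sqrt{\dim V}/2$. Choose a unit vector $v\in V$ with the largest possible first coordinate $\eta$. A point of $\Gamma\cap V$ within distance $r$ of $2rv$ has first coordinate at least $\eta r$. So (12) gives $\eta r\le k^{1/4}$.

It follows that $V$ is a plane. Then $\Gamma$ lies on translates of $V$ spaced at least $r/\sqrt2$ apart. The width of $\mathcal U$ normal to $V$ is at most $2\sqrt{2J}(1+\eta/\sqrt k)$, which tends to zero with $k$. This contradicts the covering property.

Thus $\dim V\le1$. Let $z$ be a shortest nonzero lattice vector. By Minkowski's second theorem [21], $\Gamma$ has covolume at least $c|z|T$.

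If $|z|\ge1$, covering requires $\operatorname{vol}\mathcal U\ge cT$, that is, $J^{3/2}/k\ge cT$. If $|z|<1$, apply (12) to a multiple of $z$ of length between $1$ and $2$. This gives $|z|_K^2/|z|^2\le CJ$. Projecting along $z$ produces a lattice of covolume at least $cT$, while the projection of $\mathcal U$ has area at most $CJ^{3/2}/k$. Again $J^{3/2}\ge ckT$. ∎

Two questions remain. The first concerns initial covariances below the threshold of Theorem 3. There the prior itself informs the second controller and zero-forcing becomes useful, so any formula must involve $\Sigma$. We have only the upper bound and (9) in that regime. The second concerns implementation. The cost can be estimated efficiently, but the first controller of Section III searches a random codebook, and we do not know an efficient controller with the same guarantee.

## Appendix I: Proof of Lemma 1

(a) An offset given to a child of a level-$l$ piece has Euclidean norm at most $\sqrt{2T_l}\,e^{-T_l/4}$ and $Q$-norm at most $2e^{T_l}$. The Euclidean norms sum to less than $2$ along any line of descent.

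For $j>j_*$ with $j>j_0$, the claim follows from $q_1\le e^{2T_j}$. Otherwise, suppose the ancestors of $x$ and $x'$ first differ at a kept level $l\ge j$. Then $|x-x'|>100r_l-4\ge50r_j$, a contradiction. So they share an ancestor at the lowest kept level $l\ge j$, which has $F_l=F_j$.

For $j=j_0$ this proves the claim. For $j>j_0$, recall that $\tau_l=0$ if $l>j$. The $H_j$-component of $x-x'$ therefore comes from offsets of levels at most $j$, and has $Q$-norm at most $Ce^{T_j}$. The $F_j$-component has $Q$-norm at most $50r_je^{T_j}$.

(b) Let $u\sim\mathcal N(0,P)$ and $w\sim\mathcal N(0,(nQ|_{H_{j_0}})^{-1})$ be independent. Let $\psi$ be the density of $x_0+u+w$ restricted to the event $\{|u|_K^2\le72,\ |w|_Q^2\le8\}$. Then $\int\psi\ge3/4$. It suffices to show that $\mathcal A_0$ meets $\{\psi>0\}$ with probability at least $3/4$.

Put

$$\kappa_j=\frac{\operatorname{vol}D_j}{\operatorname{vol}\mathcal B_{C_j}(R_j)},\qquad M_j=\prod_{l\ge j,\ l\text{ kept}}\kappa_l.$$

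By (P2), and because the values $a$ are powers of four, $M_j\le e^{\Lambda_j/2+Ca_j}$ above the base. At the base, $M_{j_0}\le e^{\Lambda_{j_0+1}/2+Cn}$.

Let $\psi_j$ be $\psi$ averaged over all the offsets that descendants of a level-$j$ piece will receive. Let $N_j$ be $M_j$ times the sum of the integrals of $\psi_j$ over the level-$j$ pieces, with respect to Lebesgue measure on translates of $F_j$. The initial value is $\int\psi$.

Consider one parent $\Omega$, and put $f=\mathbf 1_\Omega\psi_{j^+}$. At the first step, take $f=\psi_j$. We use the Mecke formula [22], which computes expected sums over Poisson points by inserting those points and integrating over their positions. A center of arrival time $t$ is the earliest in a given translate of $D_j$ with probability $e^{-t\operatorname{vol}D_j}$. Hence the sum of the children's integrals, multiplied by $\kappa_j$, has mean $\int f$. So $(N_j)$ is a martingale as $j$ decreases.

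For the variance, define

$$I_j=\sup_x\int_{F_j}\mathbf 1\{|y_{C_j}|\le202R_j\}\,\psi_j(x+y)\,dy.$$

Pairs of points in the same child contribute at most $\kappa_jI_j\int f$ to the second moment.

For points $y,y'$ in different children, consider the two translates of $D_j$. If they are disjoint, the integral of the void probability over both arrival times is $(\operatorname{vol}D_j)^{-2}$. In any case it is at most

$$\iint e^{-\max(t,t')\operatorname{vol}D_j}\,dt\,dt'=2(\operatorname{vol}D_j)^{-2}.$$

These pairs therefore contribute at most $(\int f)^2+\operatorname{vol}\mathcal B_{E_j}(200r_j)\,I_j\int f$. Different parents are refined independently, so

$$\mathbb E(N_j-N_{j^+})^2\le(1+2^{a_j})M_jI_j\int\psi.\tag{13}$$

To bound $I_j$, dominate $\psi$ by the unrestricted Gaussian density. Above the base, also dominate the law of the next offset by twice its unconditioned law. Further convolutions cannot increase the supremum. Integrate over $S_j^\perp$, and bound the indicator by $e^{Ca_j-|y_{C_j}|^2/(2s_j)}$. This gives

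$$I_j\le e^{Ca_j}g_j(\tau_j)^{-1/2}.$$

By (1) and (3), the coefficient of $\int\psi$ in (13) is at most $e^{-(\omega_0/2-C)a_j}$. There is a further factor $e^{-T_j/4}$ when $\tau_j=e^{3T_j/2}$. For each $a$, at most $a$ kept levels have $\tau_j=0$, since there are at most $a$ runs.

For a large absolute $\omega_0$, the coefficients therefore sum to at most $1/8$. Chebyshev's inequality gives

$$\Pr(N_{j_0}=0)\le\frac{1}{8\int\psi}<\frac14 .\qquad∎$$

## Appendix II: Proof of Lemma 2

Write $r=r_j\ge32$. For $l\ge j'$, the heavy coordinates of an $l$-flat set have Euclidean diameter at most $1$.

Let $B'$ be $(j+1)$-flat. For $z\in V_{j+1}$, put

$$B'_z=\{x\in B':|\pi_{j+1}x-z|\le R\}.$$

Split $B'_z$ into components by joining points at distance at most $r$. There are finitely many components, and they are compact.

*Each component $B$ is $j$-flat.* Two joined points come from states $X_1$ at squared distance at most $T_j+80T_j/L\le1.1T_j$. By (4), their $Q$-distance is at most $2e^{0.14T_j}$.

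In a shortest chain between two points of $B$, the even-numbered points are more than $r$ apart. Since $B$ has diameter at most $3\ell_jr$, such a chain has at most $2(7\ell_j)^h$ steps. Finally, $T_j=\ell_j^2h$ and $\ell_j\ge32$ give

$$4(7\ell_j)^he^{0.14T_j}\le e^{T_j/4}.$$

*Two bounds on its mass.* By definition, $\nu(B)\le\beta_j\mathrm v_j(B)$. Also, $\pi_jB$ lies in a ball of radius $R$. So (6) applies with $G=(W_j'|_S)^{-1}$, where $R_j=R$. Since $\operatorname{vol}\mathcal B_{V_j}(R)\ge(R^2/h)^{(\dim V_j)/2}$, we obtain

$$\nu(B)\le\tilde\beta\operatorname{vol}\mathcal B_{V_j}(R),\qquad\tilde\beta=e^{Ch+(\Gamma_j(R)+\Lambda_j)/2}.$$

Put $B^+=\pi_jB+\mathcal B_{V_j}(r/8)+\xi\mathcal B_{V_j}(R)$. The Brunn–Minkowski inequality [23] states that $\operatorname{vol}^{1/f}$ is superadditive under addition of nonempty compact sets in $\mathbb R^f$. Since $\dim V_j\le h$, monotonicity of power means gives

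$$(\operatorname{vol}B^+)^{1/h}\ge\frac{\mathrm v_j(B)^{1/h}+\xi\,(\operatorname{vol}\mathcal B_{V_j}(R))^{1/h}}{1+\xi}.$$

This is also true when $\dim V_j=0$. Therefore $\nu(B)\le\beta'\operatorname{vol}B^+$, where

$$(\beta')^{-1/h}=\frac{\beta_j^{-1/h}+\xi\tilde\beta^{-1/h}}{1+\xi}.$$

*Packing the components.* Let $E$ be the orthogonal complement of $V_j$ in $V_{j+1}$, so that $\dim E=\Delta_j$. Choose $x\in B$ and form

$$B^+\times\big(x_E+\mathcal B_E(r/32)\big).$$

This set lies within distance $3r/16+r/32+1\le r/4$ of $\pi_{j+1}B$. The projections of different components are at least $r-1$ apart, so the resulting sets are disjoint. Consequently

$$\nu(B'_z)\le\frac{\beta'}{w_j}\operatorname{vol}\Big[\big(\pi_{j+1}B'+\mathcal B_{V_{j+1}}(r/4)\big)\cap\big(z+\mathcal B_{V_{j+1}}(R+r/4)\big)\Big].$$

Integrate over $z$ and divide by $\operatorname{vol}\mathcal B_{V_{j+1}}(R)$. Since $r/4=r_{j+1}/8=4\xi R$, this gives

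$$\beta_{j+1}\le(1+4\xi)^h\beta'/w_j.$$

The lemma follows from the definition of $y_j$, the bound $\prod_{l\ge j}w_l\ge e^{\Lambda_j/2-Ch}$, and $(1+\xi)(1+4\xi)\le1+6\xi$. ∎
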